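\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{colback=white,boxrule=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\PD}{\mathtt{PD}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Derand}{\mathsf{Derand}}
\newcommand{\optobl}{\mathsf{opt}^{\operatorname{obl}}}
\newcommand{\optdet}{\mathsf{opt}^{\operatorname{det}}}
\newcommand{\optfix}{\mathsf{opt}^{\operatorname{fix}}}

\title{Online Classification with Arbitrary Feedback:\\
A Square Law for Randomness and Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

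\begin{abstract}
Consider an online classifier that is told, after each round, only some function of its prediction and the correct label. How much can it gain from randomness? How much can it lose to an adversary that reacts to its predictions? These questions have been studied one feedback model at a time. We show that in the mistake bound model they have a common answer: essentially at most a square.

Suppose that the feedback takes $s$ values, and that a randomized learner makes at most $R$ expected mistakes against an oblivious adversary. We construct a deterministic learner that makes $O(R^2\log(sR))$ mistakes. This holds for every concept class, and more generally for every pattern class. The bound depends neither on the number of rounds nor on the number of labels, which may be infinite, and the learner need not be told when it errs. For concept classes and feedback that announces mistakes, we show that the worst case is $\Theta(R^2\log s)$. A quadratic gap can also be caused by adaptivity alone, even if the target concept is fixed in advance.

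It follows that in every fixed problem with finitely many feedback values, deterministic and randomized learners have the same mistake rate up to a logarithmic factor. We also show that under bandit feedback with $k$ labels the price of determinism is $\Theta(k)$, which answers a question of Filmus, Hanneke, Mehalel and Moran ['24].
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

With full information, randomness saves an online classifier at most half of its mistakes. Filmus, Hanneke, Mehalel and Moran \cite{FHMM24} discovered that with bandit feedback it can save much more: for some concept classes, the deterministic mistake bound is the square of the randomized one. They observed that for concept classes with bandit feedback this is nearly the largest possible gap, and they proposed to study other types of feedback.

Their upper bound on the gap combines two facts about $k$ labels. The deterministic bound exceeds the full-information bound by a factor of $O(k\log k)$ \cite{AL99}, and the randomized bound is $\Omega(k)$. The second fact is special. It fails for comparison feedback, and it fails for pattern classes even with bandit feedback. The first fact fails when mistakes can go unnoticed, as in apple tasting. We prove that the conclusion holds without either of them.

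\subsection{Main questions and results}

Let $\cX$ be a domain and let $\cY$ be a countable label set. A \emph{feedback function} is a map $\phi\colon\cX\times\cY\times\cY\to\Sigma$. A learner that predicts $z$ on an instance $x$ whose label is $y$ receives the \emph{answer} $\phi(x,z,y)$. This covers full information, bandit feedback, comparison feedback, Hamming-distance feedback, apple tasting and feedback graphs. It also covers any system of queries about the label that cost one mistake each, since a query can be modeled as a label that is never correct. We say that $\phi$ \emph{has $s$ answers} if $|\Sigma|\le s$, where always $2\le s<\infty$. We say that $\phi$ \emph{announces mistakes} if $\phi(x,z,y)\ne\phi(x,z,z)$ whenever $y\neq z$.

The input sequence belongs to a known \emph{pattern class} $\cP$, that is, a set of example sequences closed under taking subsequences. The main example is the set of sequences realizable by a concept class $\cH\subseteq\cY^\cX$. Let $\optobl_\phi(\cP)$ be the optimal expected number of mistakes against an oblivious adversary, and let $\optdet_\phi(\cP)$ be the optimal mistake bound of a deterministic learner. Formal definitions appear in Section~\ref{sec:prelim}. Logarithms are in base $2$, and constants in asymptotic notation are universal unless we say otherwise.

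\subsubsection{Randomness}

Under partial feedback, the prediction determines what the learner gets to see. An adversary that knows the predictions in advance can try to make all of them uninformative.

\begin{tcolorbox}\centering
Over all types of feedback, how many mistakes can randomness save?
\end{tcolorbox}

\begin{theorem}[The square law]\label{thm:main}
Let $\cP$ be a pattern class, let $\phi$ have $s$ answers, and let $R\ge1$. If $\optobl_\phi(\cP)\le R$, then
\[
\optdet_\phi(\cP)=O\bigl(R^2\log(sR)\bigr).
\]
\end{theorem}

In particular, the two mistake bounds are finite together. We prove Theorem~\ref{thm:main} in Section~\ref{sec:reduction}. The next theorem, proved in Section~\ref{sec:randomness}, shows that both the square and the factor $\log s$ are necessary. It also removes the remaining logarithm in two cases.

\begin{theorem}[Sharp bounds]\label{thm:sharp}
Let $\phi$ have $s$ answers and announce mistakes, and let $R\geq 1$.
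\begin{enumerate}
\item Every concept class $\cH$ with $\optobl_\phi(\cH)\le R$ satisfies $\optdet_\phi(\cH)=O(R^2\log s)$.
\item If $|\cY|=k$, every pattern class $\cP$ with $\optobl_\phi(\cP)\le R$ satisfies $\optdet_\phi(\cP)=O(kR\log s)$.
\end{enumerate}
Furthermore, for all integers $n,b\ge1$ there are a concept class $\cH$ and a feedback function $\phi$ that has $2^b+2$ answers and announces mistakes, such that
\[
\optobl_\phi(\cH)\le 6n\qquad\text{and}\qquad\optdet_\phi(\cH)\ge n^2b .
\]
\end{theorem}

For bandit feedback, \cite{FHMM24} placed the worst-case ratio of deterministic to randomized mistakes between $\Omega(k)$ and $O(k\log k)$, and asked for its true order. Item~2 with $s=2$ shows that it is $\Theta(k)$. Together with their lower bound in \cite[Section~6]{FHMM24}, it also shows that the price of their adaptive adversary for pattern classes is $\Theta(k)$.

\subsubsection{Adaptivity}

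The guarantee of a deterministic learner holds against every adaptive adversary. Theorem~\ref{thm:main} therefore bounds the price of adaptivity as well. The adaptive adversary of \cite{FHMM24} attains a quadratic gap on a pattern class, but it is only required to give answers that can be explained in hindsight. A much weaker adversary fixes the target $h\in\cH$ before the game and adapts only the instances. Let $\optfix_\phi(\cH)$ be the optimal expected number of mistakes against it.

\begin{tcolorbox}\centering
How much can an adversary gain just by choosing the instances adaptively?
\end{tcolorbox}

\begin{theorem}[Oblivious vs.\ adaptive instances]\label{thm:adap}
If $\phi$ has $s$ answers and $\optobl_\phi(\cH)\le R$, where $R\ge 1$, then $\optfix_\phi(\cH)=O(R^2\log(sR))$. Furthermore, for every $n\ge1$ there are a finite concept class $\cH$ and a feedback function $\phi$ that has $O(n^5)$ answers and announces mistakes, such that
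\[
\optobl_\phi(\cH)\le5n\qquad\text{and}\qquad\optfix_\phi(\cH)\ge n^2/4 .
\]
\end{theorem}

We prove this in Section~\ref{sec:adaptivity}.

\subsubsection{Horizon}

When mistakes are not announced, the optimal number of mistakes may grow sublinearly with the number of rounds $T$. In apple tasting it is typically of order $\sqrt T$, and squaring such a bound gives nothing. Let $R_T$ and $D_T$ be the optimal randomized (oblivious) and deterministic mistake bounds on patterns of length at most $T$.

\begin{tcolorbox}\centering
Can randomness improve the rate at which mistakes grow with the horizon?
\end{tcolorbox}

\begin{theorem}[Randomized vs.\ deterministic rates]\label{thm:rates}
For every pattern class $\cP$ and every $\phi$ with finitely many answers there is a constant $C=C(\cP,\phi)$ such that for all $T\ge2$,
\[
D_T\le C\,(R_T+1)\log(R_T+2)
\qquad\text{and}\qquad
D_T\le C\,\bigl(R_{\lceil T/\log T\rceil}+1\bigr)\log T .
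\]
In particular, $R_T=o(T)$ if and only if $D_T=o(T)$. If $\phi$ announces mistakes, these conditions are also equivalent to $\optdet_\phi(\cP)<\infty$.
\end{theorem}

For apple tasting, the equivalence of the two notions of learnability was conjectured in \cite{RSRT24} and proved by Chase and Mehalel \cite{CM24}. Our second inequality turns $R_T=O(\sqrt T)$ into $D_T=O(\sqrt{T\log T})$ for every feedback function, with constants depending on the problem. The lower bound of \cite{CM24} shows that this is best possible. We prove Theorem~\ref{thm:rates} in Section~\ref{sec:horizon}.

\subsection{A product bound for two types of feedback}

The two factors of $R$ in Theorem~\ref{thm:main} play different roles, and they may come from different feedback functions. The construction also tolerates corrupted rounds. Let $\cP^{(r)}$ consist of the sequences that belong to $\cP$ after at most $r$ examples are deleted.

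\begin{theorem}[Product bound]\label{thm:product}
Let $\phi$ be any feedback function, let $\psi$ have $s$ answers, and let $R,R'\ge1$. If $\optobl_\phi(\cP)\le R$ and $\optobl_\psi(\cP)\le R'$, then for every $r\ge0$,
\[
\optdet_\phi\bigl(\cP^{(r)}\bigr)=O\bigl(R\cdot(R'\log(sR)+r)\bigr).
\]
\end{theorem}

Theorem~\ref{thm:main} is the case $\psi=\phi$, $r=0$. Another useful choice of $\psi$ is full information: for a class with $k$ labels and Littlestone dimension $d\geq 1$, randomness saves a factor of at most $O(d\log(kR))$ under any feedback. The term $Rr$ cannot be improved, since the $k$ constant functions with bandit feedback force $k(r+1)-1$ mistakes on a deterministic learner \cite[Section~4.1]{FHMM24}.

\subsection{Technical overview}

We describe the proof of Theorem~\ref{thm:main}. With full information, one derandomizes a learner $A$ by following its most likely prediction. With partial feedback we cannot even compute the distribution of that prediction. Different runs of $A$ need different answers, and we receive only one answer per round. We therefore invent the missing answers, and control the damage in three steps.

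\paragraph{Thinning.} We simulate the law of a run of $A$ that takes part in each round with probability $1/m$, where $m\approx R\log(sR)$. Since $\cP$ is closed under subsequences, a correctly informed run would be wrong in at most $mR$ rounds in expectation, counting the rounds that it sits out. In exchange, a false answer reaches the run only with probability $1/m$. We can thus afford false answers of total probability mass $m/8$.

\paragraph{Inventing answers.} A second population of runs, which guess their own feedback, serves as a set of weighted experts. If the experts disagree noticeably about the answer to some prediction, we make that prediction and remove an $\Omega(1/R)$ fraction of their weight. Otherwise we give the simulation their consensus answers, and \emph{increase} the weight of the dissenters. If the consensus is often false, the truthful experts gain weight exponentially, while the total weight grows slowly. This bounds the mass of false answers.

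\paragraph{Removing the horizon.} A run needs an invented answer only if it deviates from our actual prediction. We freeze a run after $O(R)$ deviations, so the demand for invented answers has total mass $O(mR)$, however long the game is. In consensus rounds the experts are updated at a rate proportional to this demand. Freezing also limits the harm done by misinformed runs, and an induction shows that few correctly informed runs are frozen.

\subsection{Related work}

\subsubsection{Bandit feedback}
The price of bandit information was studied in \cite{AL99,DH13,FHMM24}. For concept classes, \cite{RRSMT24} characterized bandit learnability with infinitely many labels, and \cite{FHMM24} obtained the quadratic relation discussed above, up to logarithmic factors. Pattern classes are taken from \cite{MSTY23}. Experts that run a learner on guessed feedback go back to \cite{AL99,BPS09}, and we use this idea in both Section~\ref{sec:reduction} and Section~\ref{sec:randomness}.

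\subsubsection{Other types of feedback}
Apple tasting was introduced in \cite{HLL00}. The deterministic algorithm of \cite{CM24} raises the weight of experts whose dissent has not been checked, and our weight update borrows this idea. For apple tasting itself, their bound has a better dependence on the Littlestone dimension than ours. If several labels can be correct, deterministic and randomized learnability may differ \cite{RST24}; see also \cite{SFLT26}. General queries about the label were recently studied in the PAC model by \cite{HMS26}, whose upper bound is also a product of two costs.

\subsubsection{General limits on randomness}
Theorem~\ref{thm:main} is an online learning counterpart of the polynomial relation between deterministic and randomized decision trees \cite{Nis91}. In competitive analysis, \cite{BBKTW94} proved a product bound that starts from an algorithm that succeeds against an \emph{adaptive} adversary. We need only an oblivious guarantee. For exact learning with membership queries, a quadratic relation follows from greedy splitting of the concept class (see \cite{Heg95,SG04}, and \cite{AGM26} for recent separations). This corresponds to a game with a single instance, and we use the same splitting argument in the proof of item~1 of Theorem~\ref{thm:sharp}.

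\section{Preliminaries}\label{sec:prelim}

A \emph{pattern} is a finite sequence $S=(x_1,y_1),\dots,(x_T,y_T)$ of examples in $\cX\times\cY$. For $I\subseteq[T]$, let $S_I$ be the subsequence indexed by $I$. We write $\circ$ for concatenation. A \emph{pattern class} is a non-empty set $\cP$ of patterns such that $S\in\cP$ implies $S_I\in\cP$ for every $I$. We identify a concept class with the class of patterns that it realizes.

Fix a feedback function $\phi$. A \emph{history} is a finite sequence of triples (instance, prediction, answer). A \emph{learner} $\Lrn$ maps a history $F$ and an instance $x$ to a distribution $\Lrn(F,x)$ over $\cY$. It is defined on all histories, including those that no pattern explains. It is \emph{deterministic} if it always outputs a point mass. On input $S$, starting from the empty history, round $t$ consists of the following steps.
\begin{enumerate}
\item The learner sees $x_t$ and draws $\hat y_t\sim\Lrn(F,x_t)$.
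\item It makes a \emph{mistake} if $\hat y_t\ne y_t$.
\item The triple $(x_t,\hat y_t,\phi(x_t,\hat y_t,y_t))$ is appended to $F$.
\end{enumerate}
Let $\M_\phi(\Lrn;S)$ be the expected number of mistakes, and define
\[
\optobl_\phi(\cP)=\inf_{\Lrn}\ \sup_{S\in\cP}\M_\phi(\Lrn;S).
\]
Restricting the infimum to deterministic learners defines $\optdet_\phi(\cP)$.

A \emph{fixed-target adversary} for $\cH$ chooses $h\in\cH$ before the game. In each round it looks at the history, and either stops or presents an instance, which is labeled by $h$. Taking the supremum over these adversaries defines $\optfix_\phi(\cH)$. A deterministic learner behaves against such an adversary exactly as it does on the resulting pattern, so
\begin{equation}\label{eq:sandwich}
\optobl_\phi(\cH)\le\optfix_\phi(\cH)\le\optdet_\phi(\cH).
\end{equation}

The \emph{$m$-thinning} of a pattern is the random subsequence that keeps each example independently with probability $1/m$. Ties are always broken by a fixed rule.

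\section{From randomized to deterministic learners}\label{sec:reduction}

In this section we prove the following reduction.

\begin{theorem}\label{thm:reduction}
Let $\phi$ be any feedback function and let $\psi$ have $s$ answers. Let $a,m\ge1$ and $r\ge0$ be integers, and let $b\ge0$. Suppose that the learners $A$ and $B$ satisfy, for every $S\in\cP$,
\[
\Ex\bigl[\M_\phi(A;S')\bigr]\le a\qquad\text{and}\qquad\M_\psi(B;S)\le b,
\]
where $S'$ is the $m$-thinning of $S$. If
\begin{equation}\label{eq:m}
m\ge48\Lambda,\qquad\text{where}\quad\Lambda=r+b\log(2^{14}as),
\end{equation}
then $\optdet_\phi(\cP^{(r)})\le540\,am$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:product} and~\ref{thm:main}]
Take $a=\lfloor R\rfloor+1$, $b=R'+1$ and $m=\lceil48\Lambda\rceil$. Since $a>R$ and $b>R'$, there are learners $A$ for $\phi$ and $B$ for $\psi$ that make at most $a$ and $b$ expected mistakes, respectively, on every pattern of $\cP$. Every thinning of such a pattern is in $\cP$, so Theorem~\ref{thm:reduction} applies. It gives Theorem~\ref{thm:product}, and hence Theorem~\ref{thm:main}.
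\end{proof}

\subsection{The deterministic learner}

Take the answers of $\psi$ to be the elements of $[s]$, and set
\[
K=40a,\qquad\theta=\frac1{64K},\qquad\eta=\frac\theta2 .
\]
The learner $\Derand$, given in Figure~\ref{fig:alg}, maintains two objects.

\paragraph{The simulated run.}
This is a random pair $(G,c)$, where $G$ is a history for $A$ and $c$ is a counter. Initially $G$ is empty and $c=0$. The run is \emph{active} as long as $c<K$. The learner stores only the law of $(G,c)$, and never samples it.

\paragraph{The experts.}
At the start of round $t$, every history $F$ for $B$ has a weight $w_t(F)\ge0$. Initially the empty history has weight $1$ and the others have weight $0$. Let
\[
W_t=\sum_Fw_t(F),\qquad\mu_t=\frac1{W_t}\sum_Fw_t(F)\,B(F,x_t).
\]
Thus $\mu_t$ is a distribution over labels. An update is specified by a rate $\rho_t\in[0,1/2]$ and a function $g_t\colon\cY\to[0,2]$. For each history $F$ and label $y$, let $u$ be $w_t(F)$ times the probability of $y$ under $B(F,x_t)$. The pair $(F,y)$ makes the following contributions to $w_{t+1}$:
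\begin{description}
\item[Skip:] $(1-\rho_t)\,u$ to the history $F$.
\item[Right:] $\rho_t\,g_t(y)\,u$ to the history $F\circ(x_t,y,\psi(x_t,y,y))$.
\item[Wrong:] $\rho_t\,(\eta/s)\,u$ to the history $F\circ(x_t,y,f)$, for each $f\in[s]$.
\end{description}
The new weight of a history is the sum of the contributions to it. Therefore
\begin{equation}\label{eq:W}
W_{t+1}=W_t\Bigl(1+\rho_t\bigl(\Ex_{y\sim\mu_t}[g_t(y)]-1+\eta\bigr)\Bigr).
\end{equation}
All supports are countable, and $0<W_t<\infty$.

\begin{figure}[t]
\begin{tcolorbox}
\begin{center}$\Derand$\end{center}
\textbf{For $t=1,2,\dots$}
\begin{enumerate}
\item Receive $x_t$. For each $z\in\cY$, let $\sigma_t(z)$ be a most likely value of $\phi(x_t,z,y)$ when $y\sim\mu_t$.
\item \textbf{Probe round.} If some $z$ has $\Pr_{y\sim\mu_t}[\phi(x_t,z,y)\neq\sigma_t(z)]\ge\theta$:
\begin{enumerate}
\item Predict such a label $\hat y_t=z$, and receive the answer $f_t$.
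\item Update the experts with $\rho_t=1/2$ and $g_t(y)=1[\phi(x_t,\hat y_t,y)=f_t]$. Leave the simulated run unchanged.
\end{enumerate}
\item \textbf{Quiet round.} Otherwise:
\begin{enumerate}
\item The simulated run draws a \emph{proposal} $Z_t\sim A(G,x_t)$. Let
\[
p_t(z)=\Pr[\text{the run is active and }Z_t=z].
\]
Predict a label $\hat y_t$ that maximizes $p_t$, and receive the answer $f_t$.
\item The simulated run draws an independent bit $\xi_t$ with mean $1/m$. It changes only if it is active and $\xi_t=1$. In that case:
\begin{itemize}
\item if $Z_t=\hat y_t$, append $(x_t,Z_t,f_t)$ to $G$;
\item if $Z_t\ne\hat y_t$, append $(x_t,Z_t,\sigma_t(Z_t))$ to $G$ and increase $c$ by $1$.
\end{itemize}
\item Let
\[
\varepsilon_t=\sum_{z\ne\hat y_t}p_t(z),\qquad
q_t(y)=\sum_{z\ne\hat y_t}p_t(z)\,1[\phi(x_t,z,y)\ne\sigma_t(z)].
\]
Update the experts with $\rho_t=\varepsilon_t/2$ and $g_t(y)=1+q_t(y)/\varepsilon_t$. If $\varepsilon_t=0$, take $g_t=1$.
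\end{enumerate}
\end{enumerate}
\end{tcolorbox}
\caption{The learner $\Derand$. The variables $Z_t$ and $\xi_t$ only describe how the law of the simulated run evolves. The prediction $\hat y_t$ is deterministic.}
\label{fig:alg}
\end{figure}

\medskip
For the analysis, fix $S=(x_1,y_1),\dots,(x_T,y_T)\in\cP^{(r)}$. Fix also a set of at most $r$ \emph{corrupted} rounds whose deletion leaves a pattern of $\cP$, and call the other rounds \emph{clean}. Since $\Derand$ is deterministic, $S$ determines the type of each round and all of $\hat y_t,\sigma_t,p_t,\rho_t,g_t$. This is the reason that oblivious guarantees for $A$ and $B$ suffice.

Let $N$ be the number of probe rounds, let $J$ be the set of clean quiet rounds, and put
\[
E=\sum_{t\text{ quiet}}\varepsilon_t,\qquad Q=\sum_{t\in J}q_t(y_t).
\]
Thus $E$ is the total demand for invented answers, and $Q$ is the part of it that is answered falsely in clean rounds. In a quiet round, the counter increases with probability $\varepsilon_t/m$. It never exceeds $K$, so
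\begin{equation}\label{eq:E}
E\le mK .
\end{equation}

\subsection{Probes and false answers are rare}

We bound the final weight from above and from below.

\begin{lemma}\label{lem:upper}
$\log W_{T+1}\le2\theta E-\theta N/4$.
\end{lemma}
\begin{proof}
In a probe round, every answer to $\hat y_t$ has probability at most $1-\theta$ under $\mu_t$. Hence $\Ex_{\mu_t}[g_t]\le1-\theta$, and \eqref{eq:W} gives $W_{t+1}/W_t\le1-\theta/4\le2^{-\theta/4}$.

In a quiet round, the condition for a probe fails for every $z$. Hence $\Ex_{\mu_t}[q_t]\le\theta\varepsilon_t$ and $\Ex_{\mu_t}[g_t]\le1+\theta$. Now \eqref{eq:W} gives $W_{t+1}/W_t\le1+\frac34\theta\varepsilon_t\le2^{2\theta\varepsilon_t}$. Multiply these bounds and use $W_1=1$.
\end{proof}

\begin{lemma}\label{lem:lower}
$\log W_{T+1}\ge Q/2-\Lambda$.
\end{lemma}
\begin{proof}
Consider the following experiment. Form a set $I$ by including each clean round $t$ independently with probability $\rho_t$. Run $B$ on $S_I$ with the true answers of $\psi$, and let $I'\subseteq I$ be the set of rounds in which it errs. Since $S_I\in\cP$ for every $I$, we have $\Ex|I'|\le b$.

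Unrolling the updates writes $W_{T+1}$ as a sum of non-negative terms, one for each sequence of contributions. Keep only the sequences that use Skip in all corrupted rounds, and that in each clean round $t$ use one of the following: Skip; Right with $y=y_t$; or Wrong with $y\ne y_t$ and $f=\psi(x_t,y,y_t)$. Along such a sequence, $F$ is a true history of $B$ on the rounds that were not skipped. After summing over the labels $y$ in skipped rounds, these sequences correspond to the outcomes of the experiment. Each corrupted round contributes a factor $1-\rho_t\ge1/2$, so
\[
W_{T+1}\ge2^{-r}\,\Ex\Bigl[(\eta/s)^{|I'|}\prod_{t\in I\setminus I'}g_t(y_t)\Bigr]
\ge2^{-r}\,\Ex\Bigl[\Bigl(\frac{\eta}{2s}\Bigr)^{|I'|}\prod_{t\in I}g_t(y_t)\Bigr].
\]
The second inequality uses $g_t\le2$. Note that $g_t(y_t)=1$ in probe rounds and $g_t(y_t)\geq 1$ in quiet rounds. By Jensen's inequality,
\[
\log W_{T+1}\ge-r-b\log(2s/\eta)+\sum_{t\in J}\rho_t\log g_t(y_t).
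\]
We have $2s/\eta=10240\,as\le2^{14}as$. Also, $\log(1+v)\ge v$ for $v\in[0,1]$, so $\rho_t\log g_t(y_t)\ge q_t(y_t)/2$ for every $t\in J$. The lemma follows.
\end{proof}

Combining the two lemmas with \eqref{eq:m} and \eqref{eq:E}, we get
\[
\frac Q2+\frac{\theta N}4\le\Lambda+2\theta mK\le\frac m{48}+\frac m{32}=\frac{5m}{96}.
\]
Since $r\le\Lambda\le m/48$ and $4/\theta=10240a$, this gives
\begin{equation}\label{eq:QN}
Q+r\le m/8\qquad\text{and}\qquad N\le534\,am .
\end{equation}

\subsection{Mistakes in quiet rounds}

Say that the simulated run is \emph{misled} in a quiet round $t$ if it appends a triple in this round, and either $t$ is corrupted or the appended answer differs from $\phi(x_t,Z_t,y_t)$. This has probability at most $1/m$ if $t$ is corrupted, and exactly $q_t(y_t)/m$ if $t\in J$. By \eqref{eq:QN},
\begin{equation}\label{eq:misled}
\Pr[\text{the run is ever misled}]\le1/8 .
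\end{equation}
Say that the run is \emph{sound at $t$} if it is active at the start of round $t$ and was not misled before round $t$.

\begin{lemma}\label{lem:sound}
$\displaystyle\sum_{t\in J}\Pr[\text{the run is sound at }t\text{ and }Z_t\ne y_t]\le am$.
\end{lemma}
\begin{proof}
The rounds $t\in J$ with $\xi_t=1$ form the $m$-thinning of the fixed pattern $S_J\in\cP$. Consider a genuine run of $A$ on this thinning, with the true answers of $\phi$. As long as the simulated run is sound, it has appended exactly these rounds, with true answers. We can therefore couple the two runs so that they have the same history and use the same proposals as long as the simulated run is sound.

If the simulated run is sound at $t\in J$, and $Z_t\ne y_t$, and $\xi_t=1$, then the genuine run errs in round $t$. The bit $\xi_t$ is independent of the first two events. Hence the sum in the statement, divided by $m$, is at most the expected number of mistakes of the genuine run. This is at most $a$.
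\end{proof}

\begin{lemma}\label{lem:quiet}
$\Derand$ makes at most $4am$ mistakes in the rounds of $J$.
\end{lemma}
\begin{proof}
We prove two statements by induction on $t=1,\dots,T+1$:
\begin{enumerate}
\item[(i)] $\Derand$ makes at most $4am$ mistakes in the rounds of $J$ that precede $t$.
\item[(ii)] The simulated run is sound at $t$ with probability at least $3/4$.
\end{enumerate}
Assume that (ii) holds for all $j<t$. Let $j\in J$ be a round with $j<t$ and $\hat y_j\ne y_j$. Since $\hat y_j$ maximizes $p_j$, whose total mass is at most $1$, we have $p_j(y_j)\le1/2$. A sound run is active, so
\[
\Pr[\text{the run is sound at }j\text{ and }Z_j\ne y_j]\ge3/4-1/2=1/4 .
\]
By Lemma~\ref{lem:sound} there are at most $4am$ such rounds $j$, which proves (i).

Let $V$ be the number of rounds $j\in J$ with $j<t$ at which the run is sound and its counter increases. An increase requires $\xi_j=1$ and $Z_j\ne\hat y_j$. The latter implies that $Z_j\ne y_j$ or $\hat y_j\ne y_j$. By Lemma~\ref{lem:sound} and (i),
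\[
\Ex[V]\le\frac1m(am+4am)=5a .
\]
Suppose that the run is not sound at $t$, although it was not misled before $t$. Then its counter has reached $K$, and each increase took place in a clean round at which the run was sound. Hence $V=K$. By Markov's inequality, this has probability at most $5a/K=1/8$. Together with \eqref{eq:misled}, this proves (ii).

The lemma is statement (i) for $t=T+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Every round is a probe round, a corrupted round, or a round of $J$. By \eqref{eq:QN} and Lemma~\ref{lem:quiet}, the number of mistakes is at most $534am+r+4am\le540am$.
\end{proof}

\section{The role of randomness}\label{sec:randomness}

In this section we prove Theorem~\ref{thm:sharp}. In the reduction of \cite{AL99}, a refuted expert is replaced by one copy for each possible label, and this is the source of its factor $\log k$. We use a dimension for which two copies always suffice, and which is nevertheless bounded in terms of the randomized mistake bound.

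\subsection{The partition dimension}

A \emph{partition tree} of depth $d$ is a complete binary tree in which every internal node carries an instance $x\in\cX$ and a set $U\subseteq\cY$. A branch $\beta\in\{0,1\}^d$ visits pairs $(x_1,U_1),\dots,(x_d,U_d)$, where the $i$'th pair depends only on $\beta_1,\dots,\beta_{i-1}$. A class $\cP$ \emph{shatters} the tree if for every $\beta$ there is a pattern $S(\beta)=(x_1,y_1),\dots,(x_d,y_d)\in\cP$ with $1[y_i\in U_i]=\beta_i$ for all $i$.

The \emph{partition dimension} $\PD(\cP)$ is the supremum of the depths of shattered trees, and $\PD(\emptyset)=-1$. It is the Littlestone dimension \cite{Lit88} of all yes/no questions about the label, and is a sequential version of one of the dimensions of \cite{BCHL95}.

\begin{lemma}\label{lem:pd}
If $\phi$ has $s$ answers and $\optobl_\phi(\cP)\le R$, then $\PD(\cP)\le(4R+1)\lceil8\ln s\rceil$.
\end{lemma}
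\begin{proof}
Let $\ell=\lceil8\ln s\rceil$. Truncations of shattered trees are shattered, so it suffices to show that a shattered tree of depth $n\ell$ implies $\optobl_\phi(\cP)\ge n/4$.

Divide $[n\ell]$ into $n$ consecutive blocks of length $\ell$. Draw a uniform branch $\beta$ and, independently, a uniform position $i_j$ in each block $j$. The input is $S(\beta)_I$, where $I=\{i_1,\dots,i_n\}$. By averaging, we may assume that the learner is deterministic.

For a string of answers $f\in\Sigma^n$, define a guess for every bit of $\beta$ as follows. If position $i$ lies in block $j$, run the learner on $x_{i_1},\dots,x_{i_{j-1}}$ with the answers $f_1,\dots,f_{j-1}$. Let $z$ be its next prediction on $x_i$, and guess that $\beta_i=1[z\in U_i]$. For fixed $I$ and $f$, the guess for $\beta_i$ depends only on the earlier bits. The number $e_f$ of wrong guesses is therefore binomial with parameters $n\ell$ and $1/2$. There are at most $s^n$ strings, so Hoeffding's lemma and the usual bound on an expected maximum give
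\[
\Ex\Bigl[\min_fe_f\Bigr]\ge\frac{n\ell}2-\sqrt{\frac{n\ell\cdot n\ln s}{2}}\ge\frac{n\ell}4 .
\]

Let $f^\star$ be the string of true answers. Under $f^\star$, the set of wrong guesses in block $j$ is determined by $\beta$ and $i_1,\dots,i_{j-1}$, so it is independent of $i_j$. If it contains $i_j$, the learner errs in round $j$. The expected number of mistakes is thus at least $\Ex[e_{f^\star}]/\ell\ge n/4$.
\end{proof}

Let $\cY_x$ be the set of labels $y$ such that the one-example pattern $(x,y)$ is in $\cP$. For a pattern class $V\subseteq\cP$ and a set $U\subseteq\cY_x$, let
\[
V_{x,U}=\{S:(x,y)\circ S\in V\text{ for some }y\in U\}.
\]
This is either empty or a pattern class contained in $V$.

\begin{lemma}\label{lem:vote}
Let $V\subseteq\cP$ be a pattern class with $\PD(V)=d<\infty$, and let $\cY_x$ be finite and non-empty. Then $\cY_x$ can be partitioned into a single label $y_V$ and two possibly empty sets $U_1,U_2$, such that $\PD(V_{x,U_1})<d$ and $\PD(V_{x,U_2})<d$.
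\end{lemma}
\begin{proof}
Call $U\subseteq\cY_x$ \emph{heavy} if $\PD(V_{x,U})\ge d$. If no set is heavy, any partition works. Otherwise let $U$ be an inclusion-minimal heavy set. It is non-empty, so choose $y_V\in U$. The set $U_1=U\setminus\{y_V\}$ is not heavy, by minimality. The set $U_2=\cY_x\setminus U$ is not heavy either, since otherwise $V$ would shatter a tree of depth $d+1$ with $(x,U)$ at its root.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:gamma}
Let $\phi$ announce mistakes, let $\PD(\cP)$ and all the sets $\cY_x$ be finite, and let $0<\gamma\le1$. Suppose that for every $x$ and every distribution $\mu$ over $\cY_x$ there is $z\in\cY$ such that
\begin{equation}\label{eq:gamma}
\Pr_{y\sim\mu}[\phi(x,z,y)=f]\le1-\gamma\qquad\text{for every answer }f\ne\phi(x,z,z).
\end{equation}
Then $\optdet_\phi(\cP)\le3\PD(\cP)/\gamma$.
\end{lemma}
\begin{proof}
The learner keeps a multiset of pattern classes, called experts, which is initially $\{\cP\}$. An expert $V$ has weight $4^{\PD(V)}$. On an instance $x$, it votes for the label $y_V$ of Lemma~\ref{lem:vote}. Let $\mu$ be the weighted distribution of the votes. The learner predicts a label $z$ that satisfies \eqref{eq:gamma}, and receives an answer $f$. If $f=\phi(x,z,z)$, the prediction was correct and nothing changes. Otherwise, every expert $V$ with $\phi(x,z,y_V)\ne f$ is replaced by the non-empty classes among its $V_{x,U_1},V_{x,U_2}$.

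The remaining part of the input always belongs to some expert. Indeed, suppose that $(x,y)\circ S\in V$. If $V$ is kept, then $S\in V$ by closure under subsequences. If $V$ is replaced, then $y\ne y_V$, so $S$ belongs to $V_{x,U_1}$ or to $V_{x,U_2}$. In particular, the total weight is always at least $1$.

After a mistake, at least a $\gamma$ fraction of the weight is replaced, and an expert is replaced by experts of at most half its weight in total. The number of mistakes $M$ therefore satisfies $4^{\PD(\cP)}(1-\gamma/2)^M\ge1$. Hence $M\le(2\ln4)\PD(\cP)/\gamma$.
\end{proof}

\begin{proof}[Proof of items 1 and 2 of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:pd}, the partition dimension is $O(R\log s)$. If $|\cY|=k$, a most likely label under $\mu$ satisfies \eqref{eq:gamma} with $\gamma=1/k$. Lemma~\ref{lem:gamma} now gives item~2.

For item~1, we use the fact that a concept class allows an example to be repeated. If $|\cY_x|\ge2^d$, then halving a set of $2^d$ labels repeatedly, always on the instance $x$, gives a shattered tree of depth $d$. So every $\cY_x$ is finite.

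Let $n=\lfloor2R\rfloor+1$ and $\gamma=1/(2n)$. Suppose that for some $x$ and $\mu$, no $z$ satisfies \eqref{eq:gamma}. Then every $z$ has an answer $f(z)\ne\phi(x,z,z)$ whose probability exceeds $1-\gamma$. Draw $y\sim\mu$ and present $(x,y)$ for $n$ rounds. Fix the randomness of the learner, and let $z_1,\dots,z_n$ be its predictions when each $z_i$ is answered by $f(z_i)$. With probability at least $1-n\gamma=1/2$ these are the true answers, and then all $n$ predictions are wrong. Hence $\optobl_\phi(\cH)\ge n/2>R$, a contradiction. Lemma~\ref{lem:gamma} therefore applies with $1/\gamma=O(R)$, which gives item~1.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Let $L=4nb$. The domain has a single instance. There is one concept for each label $(i,Y)$, where $i\in[n]$ and $Y\subseteq[L]$ has size $L/2$. The label set also contains all triples $(i',e,j)\in[n]\times[L]\times[4n]$, which are never correct. Divide the indicator vector of $Y$ into $4n$ blocks of $b$ bits.

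A correct prediction receives the answer ``correct''. If the label is $(i,Y)$ and the prediction is $(i,e,j)$ with $e\in Y$, the answer is the $j$'th block. In all other cases the answer is $\bot$. There are $2^b+2$ answers, and mistakes are announced.

A randomized learner predicts $(i',e,1)$ with uniform $i'$ and $e$ until the answer is not $\bot$. This takes $2n$ rounds in expectation. It then reads the other blocks using the same $i'$ and $e$, after which it knows the label. It makes at most $6n$ expected mistakes.

Against a deterministic learner, answer $\bot$ for $n^2b=nL/4$ rounds. Some $i$ is the first coordinate of at most $L/4$ of the predictions. These predictions name at most $L/4$ elements $e$ and at most $L/4$ sets $Y$. At least $\binom{3L/4}{L/2}>L/4$ sets of size $L/2$ avoid all the named elements, so one such set $Y$ was not named. The concept $(i,Y)$ is consistent with all the answers, and the learner errs on it in all $n^2b$ rounds.
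\end{proof}

\section{The role of adaptivity}\label{sec:adaptivity}

The upper bound in Theorem~\ref{thm:adap} follows from \eqref{eq:sandwich} and Theorem~\ref{thm:main}. For the lower bound, we construct a class in which a lucky guess is useful only if the same instance appears again. An adaptive adversary can make sure that it does not.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:adap}]
Let $L=8n^2$, $\cX=[n]$ and $\cY=[n]\times[L]\times[L]$. The class $\cH$ consists of all functions $h(i)=(u_i,v_i,w)$ whose third coordinate is constant. If the prediction is $(u',v',w')$ and the label is $(u,v,w)$, the answer is
\[
\begin{cases}
(u,v,w)&\text{if }v'=v\text{ or }w'=w,\\
v&\text{otherwise, if }u'=u,\\
\bot&\text{otherwise.}
\end{cases}
\]
This feedback has $O(n^5)$ answers and announces mistakes.

\paragraph{Oblivious adversary.}
The first phase of the learner lasts until it receives a whole label. In each round of this phase it draws $u'$ uniformly. If the instance is $i$ and it has already received $v_i$, it uses $v'=v_i$, which ends the phase. All other coordinates are arbitrary. In the second phase it knows $w$. Using $w'=w$ reveals the label of any instance, so it makes at most $n$ further mistakes.

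Divide the fixed input into windows of $2n$ rounds. In a complete window, at least $n$ rounds have an instance that appears again later in the window. If $u'$ is correct in one of them, the first phase ends within the window. A complete window that starts in the first phase therefore ends it with conditional probability at least $1-(1-1/n)^n\ge1/2$. The expected length of the first phase is at most $4n$, and so $\optobl_\phi(\cH)\le5n$.

\paragraph{Fixed-target adversary.}
Draw $h\in\cH$ uniformly. For $i=1,\dots,n$ in turn, present the instance $i$ until the learner predicts $u'=u_i$, but for at most $n$ rounds. The game has at most $n^2$ rounds.

Fix the randomness of the learner. Consider the modified game in which the answer is $v$ if $u'=u$, and $\bot$ otherwise. In this game, the instance $i$ is presented at least $j$ times with probability at least $1-(j-1)/n$, for every $j\in[n]$. The expected length of the game is thus at least $n^2/2$.

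In the modified game, the predictions on the instance $i$ are determined by $u_1,\dots,u_i$ and $v_1,\dots,v_{i-1}$, so they are independent of $v_i$ and $w$. The probability that some prediction matches the second or third coordinate of its label is therefore at most $2n^2/L=1/4$. If there is no such match, the real game coincides with the modified one, and every round is a mistake. The expected number of mistakes is at least $n^2/2-n^2/4$. By averaging, for every learner some fixed $h$ forces at least $n^2/4$ expected mistakes.
\end{proof}

\section{The role of the horizon}\label{sec:horizon}

In this section we prove Theorem~\ref{thm:rates}. Let $\phi$ have $s$ answers. Let $\cP_T$ be the pattern class consisting of the patterns of $\cP$ of length at most $T$, so that $R_T=\optobl_\phi(\cP_T)$ and $D_T=\optdet_\phi(\cP_T)$. Restarting a learner shows that $R_{T+T'}\le R_T+R_{T'}$. By Fekete's lemma, either $R_T\ge cT$ for some $c>0$ and all $T$, or $R_T=o(T)$.

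Take a learner that makes at most $R_n+1$ expected mistakes on $\cP_n$, and let $A_n$ restart it every $n$ rounds. On a pattern of $\cP$ of length $\ell$, the learner $A_n$ makes at most $(R_n+1)(\ell/n+1)$ expected mistakes. Consequently, if $T\le mn$, then on the $m$-thinning of any pattern of $\cP_T$ it makes at most
\[
a_n:=\lceil2R_n\rceil+2
\]
expected mistakes.

Let $\phi^+$ be the feedback function that gives the answer of $\phi$ together with the bit $1[z=y]$. It has $2s$ answers.

\begin{lemma}\label{lem:finite}
If $R_T=o(T)$, then $\optdet_{\phi^+}(\cP)<\infty$.
\end{lemma}
\begin{proof}
Fix $n$ with $540a_n<n$. Apply Theorem~\ref{thm:reduction} to $\cP_T$, where $T=mn$, with $\psi=\phi$, $A=A_n$, $a=a_n$, $b=R_T+1$ and $r=0$. As $m\to\infty$ we have $b=o(m)$, so \eqref{eq:m} holds for some $m$. We obtain a deterministic learner that makes at most $540a_nm<T$ mistakes on $\cP_T$.

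With the feedback $\phi^+$, run this learner and erase from its history every round in which it was correct. The retained rounds form a pattern of $\cP$ on which it errs in every round. So there are always fewer than $T$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
If $R_T\ge cT$ for all $T$, both inequalities follow from $D_T\le T$. Otherwise $R_T=o(T)$, and Lemma~\ref{lem:finite} gives a learner $B$ for $\phi^+$ whose mistake bound $b\geq 1$ does not depend on $T$.

The first inequality is Theorem~\ref{thm:product} applied to $\cP_T$, with $\psi=\phi^+$, $R=R_T+1$, $R'=b$ and $r=0$. For the second, let $n=\lceil T/\log T\rceil$ and $m=\lceil C'\log T\rceil$, where $C'\ge1$. Then $T\le mn$ and $a_n\le2T+2$. If $C'$ is large enough in terms of $b$ and $s$, then \eqref{eq:m} holds for $\psi=\phi^+$, $a=a_n$ and $r=0$. Theorem~\ref{thm:reduction} gives $D_T\le540a_nm$, as required.

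If $R_T=o(T)$, the second inequality gives $D_T=o(T)$. The converse holds since $R_T\le D_T$. If $\phi$ announces mistakes, then the answers of $\phi^+$ can be computed from those of $\phi$, and the last claim follows from Lemma~\ref{lem:finite}.
\end{proof}

\section{The role of the assumptions}

Theorem~\ref{thm:main} assumes that there are finitely many answers, that exactly one label is correct in each round, and that the class is closed under subsequences. None of the three can be dropped.

For the first, take $n=1$ and $b\to\infty$ in Theorem~\ref{thm:sharp}. For the second, consider one instance on which an unknown half of the $k$ labels is correct, with bandit feedback. Guessing at random until the first success costs one expected mistake, whereas a deterministic learner makes $k/2$. For the third, extend the definitions of Section~\ref{sec:prelim} to arbitrary sets of sequences.

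\begin{proposition}
For every $n$ there is a set of sequences whose randomized mistake bound under bandit feedback is at most $n+1$, and whose deterministic mistake bound is at least $\lfloor e^{n/8}\rfloor-1$.
\end{proposition}
\begin{proof}
Call $C\subseteq\{0,1,2\}^n$ a \emph{code} if $|C|\le e^{n/8}$ and distinct words of $C$ differ in at least $n/4$ coordinates. A sequence begins with $n$ copies of a dummy instance, labeled by the coordinates of a word $y\in\{0,1,2\}^n$. It continues with any number of copies of the example $(C,y)$, where $C$ is a code that contains $y$.

A randomized learner guesses uniformly from $\{0,1,2\}$ in the first $n$ rounds. It then tries in turn the words of $C$ that are consistent with the answers. A word other than $y$ is consistent with probability at most $3^{-n/4}$, so the expected number of further mistakes is at most $e^{n/8}3^{-n/4}\le1$.

Against a deterministic learner, declare the first $n$ predictions wrong. The consistent words form a binary cube. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of this cube. A greedy choice therefore finds in it a code $C$ of size $\lfloor e^{n/8}\rfloor$. Presenting $C$ forces $|C|-1$ further mistakes.
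\end{proof}

\section{Open questions and future work}

\subsection{Open questions}

\paragraph{The last logarithm.}
In the full generality of Theorem~\ref{thm:main}, our bounds are $\Omega(R^2\log s)$ and $O(R^2\log(sR))$. They match when $s\ge R^{\Omega(1)}$. Is the factor $\log R$ necessary when $s$ is constant? By Theorem~\ref{thm:sharp}, an example would need either unannounced mistakes or a pattern class that does not come from a concept class.

\paragraph{Rates.}
In Theorem~\ref{thm:rates}, the ratio $D_T/(R_T+1)$ is at most of order $\log T$, and apple tasting shows that it can be of order $\sqrt{\log T}$. What is the largest ratio that a fixed problem can attain?

\subsection{Future research}

\paragraph{Random answers and other losses.}
We assumed that the answer is determined by the instance, the prediction and the label, and that all mistakes cost the same. It would be interesting to know for which noisy feedback channels, and for which loss functions, a guarantee against an oblivious adversary implies a polynomially related guarantee against an adaptive one.

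\end{document}
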